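# FP8 Is More Than FP6: Randomized Ozaki II with 22 GEMMs in Slabs, or 25 Unsplit, at $K=2^{14}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumder, Calotoiu and Hoefler multiply matrices of 53-bit integers exactly with 30 FP8 GEMMs at inner dimension $K=2^{14}$. Their worst-case condition on the accumulator leaves FP8 no better than FP6. We show that random offsets make the wider exponent range of FP8 usable, so that every prime up to 79 costs one GEMM. The accumulator model is theirs: integer sums are exact up to $2^{24}$. We give an explicit entrywise scheme of 22 E4M3 GEMMs, three of them accumulated in slabs of $2^{11}$ terms. On every input, each entry of its result is exact except with probability below $2^{-53}$. Without slabs, the same guarantee takes 25, 27 and 29 GEMMs at $K=2^{14}$, $2^{16}$ and $2^{18}$, against their 30, 35 and 49. A deterministic variant takes 24 GEMMs in slabs of 512 terms. We also prove that 79 is the last one-GEMM modulus at this reliability. Under any entrywise randomization, a larger one overflows an accumulator of $2^{11}$ terms with probability above $2^{-50}$ on some input.

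## I. Introduction

Recent GPUs multiply FP8 matrices far faster than FP64 ones. Ozaki II [2] exploits such a gap by converting the operands to integers and multiplying them modulo several coprime moduli. Its cost is measured in low-precision GEMMs. A modulus costs one GEMM when the format holds a member of each residue class. Published FP8 schemes spend three on each larger modulus [1], [3].

Mazumder, Calotoiu and Hoefler [1] optimize the choice of moduli. At $K=2^{14}$ they lower the FP8 count from 42 to 30, the best published count we know of. They require the accumulator to be exact even if all $K$ products are as large as possible and have one sign. Their scheme therefore stores only 49 of the 253 values of E4M3, and its one-GEMM moduli end at 49. The restriction tightens as $K$ grows, and their count reaches 49 GEMMs at $K=2^{18}$.

The unused values fill the missing classes of many larger moduli. We use them, and randomize the operands so that the large products cancel. The tables remain entrywise and the GEMMs keep their shape.

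### A. Contributions

All results are for E4M3 under the accumulator model of Section II.

1. **Randomized schemes** in which each output entry is exact except with probability below $2^{-53}$, on every input (Theorem 2). Table I gives their counts.
2. **A matching bound on the moduli.** At that overflow probability and with accumulators of $2^{11}$ terms, 79 is the largest one-GEMM modulus under any entrywise randomization (Theorem 1). This determines the largest product of coprime one-GEMM moduli.
3. **A deterministic scheme** of 24 GEMMs for $K\le2^{14}$, with slabs of 512 terms and offsets chosen from the data (Theorem 3).

**Table I.** Number of E4M3 GEMMs.

| | $K=2^{14}$ | $2^{16}$ | $2^{18}$ |
|---|---|---|---|
| [1], deterministic, no slabs | 30 | 35 | 49 |
| Here, randomized, no slabs | 25 | 27 | 29 |
| Here, randomized, slabs of at least $2^{10}$ terms | 22 | 23 | 23 |

## II. Background

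### A. Emulation Problem

As in [1], scaling and truncation turn the FP64 operands into integer matrices $A'$ of size $M\times K$ and $B'$ of size $K\times N$. Their entries have magnitude below $2^{53}$. The task is to compute $A'B'$ exactly.

Scaled to integers, the values of E4M3 form the **alphabet**
$$S=\{\,2^jo:\ o\in\mathbb Z,\ |o|\le16,\ j\ge0,\ |2^jo|\le229\,376\,\}.$$
It has 253 members, of which 16 are odd. For $0\le j\le 8$, its members of magnitude at most $16\cdot2^j$ are the $33+16j$ numbers $2^io$ with $|o|\le16$ and $0\le i\le j$.

A GEMM multiplies two matrices over $S$. An **accumulator** adds $n$ products in an order that is arbitrary but fixed in advance. It thus forms fewer than $n$ sums, each over a fixed set of terms. It **overflows** if a product or one of these sums lies outside $[-\Lambda,\Lambda]$, where $\Lambda=2^{24}$. Following [1], we assume that it is exact otherwise.

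A GEMM runs in **slabs** of $n$ terms if its inner dimension is cut into pieces of length at most $n$, each with its own accumulator. Slabs do not change the number of products, so the GEMM still counts once. All work outside the GEMMs is done in exact integer arithmetic.

### B. Ozaki II

A **form** of rank $r$ modulo $m$ [1] consists of tables $\alpha_k,\beta_k:\mathbb Z\to S$ and integer weights $\lambda_k$ such that
$$\sum_{k=1}^r\lambda_k\,\alpha_k(x)\,\beta_k(y)\equiv xy\pmod m\qquad\text{for all }x,y\in\mathbb Z. \tag{1}$$
Applied entrywise, it computes a matrix product modulo $m$ from $r$ GEMMs. Forms at pairwise coprime moduli with product $P$ give $A'B'$ modulo $P$, by the Chinese Remainder Theorem (CRT). This determines $A'B'$ when $P$ exceeds the **window** $K\cdot2^{107}$.

## III. Randomized Ozaki II Schemes

This section builds tables for the larger moduli (III-A) and forms from those tables (III-B). It then bounds the probability of overflow (III-C), narrows the window (III-D), and shows that the one-GEMM moduli cannot be taken further (III-E).

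### A. Tables That Use the Exponent

Call a form **symmetric** if its tables are odd functions with period $2m$. Its $k$th GEMM has **type** $(\rho,v)$ if $\alpha_k$ and $\beta_k$ each have magnitude at most $\rho$ and mean square at most $v$ over a period.

We define odd tables $\sigma_m:\mathbb Z\to S$ with $\sigma_m(x)\equiv x\pmod m$. Each gives a symmetric form of rank one.

For odd $m\le49$, take the residue of least magnitude if it lies in $S$. Otherwise that residue is odd and has magnitude at least 17. The nearest member of its class on the other side of zero is then even and has magnitude at most 32, and we take that member.

For $m=32$, take the residue of least magnitude, with $\sigma_{32}(\pm16+64j)=\pm16$. This is the only table here that needs the period $2m$.

For larger odd $m$, write $|x|_m$ for the distance from $x$ to the nearest multiple of $m$. The **chain** of $o\in\{9,\dots,16\}$ is the sequence $2o,4o,8o,\dots$, stopped before its first term with $|2^jo|_m\le16$.

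**Table II.** The values $|2^jo|_m$ along each chain.

| $m$ | $o=9$ | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| 53 | 18, 17, 19 | 20 | 22 | 24 | 26 | 25 | 23 | 21 |
| 55 | 18, 19, 17, 21 | 20 | 22 | 24 | 26 | 27 | 25 | 23 |
| 59 | 18, 23 | 20, 19, 21, 17, 25 | 22 | 24 | 26 | 28 | 29 | 27 |
| 61 | 18, 25 | 20, 21, 19, 23 | 22, 17, 27 | 24 | 26 | 28 | 30 | 29 |
| 65 | 18, 29 | 20, 25 | 22, 21, 23, 19, 27 | 24, 17, 31 | 26 | 28 | 30 | 32 |
| 67 | 18, 31 | 20, 27 | 22, 23, 21, 25, 17, 33 | 24, 19, 29 | 26 | 28 | 30 | 32 |
| 71 | 18, 35 | 20, 31 | 22, 27, 17, 34 | 24, 23, 25, 21, 29 | 26, 19, 33 | 28 | 30 | 32 |
| 73 | 18, 36 | 20, 33 | 22, 29 | 24, 25, 23, 27, 19, 35 | 26, 21, 31 | 28, 17, 34 | 30 | 32 |
| 79 | 18, 36 | 20, 39 | 22, 35 | 24, 31, 17, 34 | 26, 27, 25, 29, 21, 37 | 28, 23, 33 | 30, 19, 38 | 32 |

Each row of Table II contains every integer from 17 to $(m-1)/2$ exactly once. So the integers in $[-16,16]$, the chain terms and their negatives together contain exactly one member of each class modulo $m$. Let $\sigma_m$ select that member.

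If the chain of $o$ has length $\ell_o$, then $\sigma_m$ has type
$$\rho=\max_o 2^{\ell_o}o,\qquad v=\frac2m\Bigl(1496+\frac43\sum_{o=9}^{16}o^2\,(4^{\ell_o}-1)\Bigr),$$
where $1496=1^2+\dots+16^2$. Table III lists these values.

*Example 1.* Modulo 79, the class of 37 is stored as $-832=-13\cdot2^6$. The worst-case condition $n\rho^2\le\Lambda$ of [1] then allows an accumulator only 24 terms. The FP6 alphabet E2M3 ends at 60 and has no member in this class.

### B. Forms Built from the Tables

We use three symmetric forms of rank three. The first two are standard [1], [3].

**Square form.** Let $m$ be an odd modulus of Section III-A. Put $x_0=\sigma_m(x)$ and $x_1=\sigma_m((x-x_0)/m)$, and likewise for $y$. Then
$$xy\equiv x_0y_0+m\,(x_0y_1+x_1y_0)\pmod{m^2}.$$
The classes modulo $m^2$ correspond bijectively to the pairs $(x_0,x_1)$ of table values. All three GEMMs therefore have the type of $\sigma_m$.

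**Toom form.** Let $m\le545$ be odd, and replace $x$ by its residue of least magnitude. For $0\le x\le272$, put $x_1=\lceil x/17\rceil\in[0,16]$ and $x_0=x-17x_1\in[-16,0]$. Extend both as odd functions. Then
$$xy\equiv-16\,x_0y_0+17\,(x_0+x_1)(y_0+y_1)+272\,x_1y_1\pmod m,$$
and every stored value has magnitude at most 16.

The third form lets a GEMM serve two primes. The GEMMs for 11 and 13 also carry the cross terms that lift 25 to 125.

**Lemma 1 (shared form).** *There is a symmetric form of rank three modulo $17\,875=125\cdot11\cdot13$. Its GEMMs have the types of $\sigma_{25}$, $\sigma_{55}$ and $\sigma_{65}$.*

*Proof.* Put $q(x)=(x-\sigma_{25}(x))/25$. For $p\in\{11,13\}$, let $\tau_p(x)$ be the value of $\sigma_{5p}$ that is congruent to $x$ modulo $p$ and to $q(x)$ modulo 5. Take the products
$$W_1=\sigma_{25}(x)\sigma_{25}(y),\qquad W_2=\tau_{11}(x)\sigma_{55}(y),\qquad W_3=\sigma_{65}(x)\tau_{13}(y).$$
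Then $W_2\equiv xy\pmod{11}$ and $W_3\equiv xy\pmod{13}$. Modulo 125,
$$xy\equiv W_1+25\bigl(q(x)\,y+x\,q(y)\bigr)\equiv W_1+25\,(W_2+W_3).$$
The CRT combines these three congruences into weights satisfying (1).

All the tables are odd. If $x$ is uniform modulo $17\,875$, then $q(x)\bmod5$ is uniform and independent of $x\bmod p$. Hence $\tau_p(x)$ is uniform over the values of $\sigma_{5p}$. ∎

### C. Exactness Under Random Offsets

At a modulus $m$, draw **offsets** $z,w\in\{0,\dots,2m-1\}^K$ uniformly and independently. Add $z_h$ to column $h$ of $A'$ and $w_h$ to row $h$ of $B'$:
$$A''=A'+\mathbf 1z^{\top},\qquad B''=B'+w\mathbf 1^{\top}.$$
Apply the form to $A''$ and $B''$. The wanted product modulo $m$ follows from the identity
$$A'B'=A''B''-(A'w)\mathbf 1^{\top}-\mathbf 1(z^{\top}B''). \tag{2}$$
The correction costs two matrix–vector products modulo $m$.

**Proposition 1.** *Suppose a GEMM of a symmetric form has type $(\rho,v)$ with $\rho^2\le\Lambda$, and its accumulators have at most $n$ terms. For $\theta>1$ put*
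$$E=\frac{\Lambda}{\rho^2}\ln\theta-\frac{n\,v^2}{\rho^4}\cdot\frac{(\theta-1)^2}{2\theta}. \tag{3}$$
*For all $A',B'$ and each output entry, the probability that some accumulator of that entry overflows is at most $2Ke^{-E}$.*

*Proof.* The terms of entry $(i,j)$ are $X_h=\alpha(a'_{ih}+z_h)\,\beta(b'_{hj}+w_h)$. Whatever the input, the $2K$ arguments are independent and uniform modulo $2m$. The tables are odd, so the $X_h$ are independent and symmetric. Moreover $|X_h|\le\rho^2\le\Lambda$, and $\mathbb EX_h^{2l}\le v^2\rho^{4l-4}$ for $l\ge1$.

With $u=\ln\theta$, expanding the exponential gives
$$\mathbb E\,e^{uX_h/\rho^2}\le1+\frac{v^2}{\rho^4}(\cosh u-1)\le\exp\Bigl(\frac{v^2}{\rho^4}\cdot\frac{(\theta-1)^2}{2\theta}\Bigr).$$
By Markov's inequality, a fixed sum of at most $n$ terms exceeds $\Lambda$ with probability at most $e^{-E}$. The same bound holds for falling below $-\Lambda$. The accumulators of the entry form fewer than $K$ sums in all. ∎

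**Table III.** Types, accumulator lengths and the exponent (3), rounded down.

| Table | $\rho$ | $v$ | $n$ | $\theta$ | $E$ |
|---|---|---|---|---|---|
| any within $[-32,32]$ | 32 | 1024 | $2^{18}$ | 1.05 | 487 |
| $\sigma_{53}$ | 72 | 496 | $2^{18}$ | 2 | 1643 |
| $\sigma_{55}$ | 144 | 1232 | $2^{18}$ | 2 | 329 |
| $\sigma_{59}$ | 320 | 4880 | $2^{16}$ | 2 | 76 |
| $\sigma_{61}$ | 160 | 1680 | $2^{18}$ | 2 | 172 |
| $\sigma_{65}$ | 352 | 5712 | $2^{16}$ | 2 | 59 |
| $\sigma_{67}$ | 704 | 20 336 | $2^{11}$ | 17 | 69 |
| $\sigma_{71}$ | 384 | 7312 | $2^{14}$ | 2 | 68 |
| $\sigma_{73}$ | 768 | 22 640 | $2^{11}$ | 17 | 57.8 |
| $\sigma_{79}$ | 832 | 25 712 | $2^{11}$ | 17 | 47.39 |
| $\sigma_{79}$ | 832 | 25 712 | $2^{10}$ | 17 | 58 |

*Example 2.* Modulo 71, the worst-case condition allows 113 terms. With offsets, all $2^{14}$ terms fit in one accumulator, except with probability at most $2^{15}e^{-68}<2^{-83}$.

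### D. An Estimate That Narrows the Window

Residues modulo $P$ determine an integer that is already known to within less than $P/2$. One GEMM with subtractive dither [10] supplies such an **estimate**.

Let $R\in\{8,16\}$ and $\delta=2^{53}/R$. Draw $z,w\in\{0,\dots,\delta-1\}^K$ uniformly and independently, and put
$$\hat a_{ih}=\Bigl\lfloor\frac{a'_{ih}+z_h}{\delta}\Bigr\rfloor,\qquad\tilde a_{ih}=\delta\,\hat a_{ih}-z_h+\frac{\delta-1}2 .$$
Define $\hat B$ and $\tilde B$ from $B'$ and $w$ in the same way.

The entries of $\hat A$ and $\hat B$ are integers in $[-R,R]$, so the GEMM $\hat A\hat B$ is exact when $KR^2\le\Lambda$. As in (2), matrix–vector corrections turn it into $\tilde A\tilde B$. At each entry, the scheme returns the integer nearest to this estimate that has the computed residue modulo $P$.

**Lemma 2.** *Let $c_8=180$ and $c_{16}=744$. For all $A',B'$ and each entry,*
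$$\Pr\Bigl[\,\bigl|(\tilde A\tilde B-A'B')_{ij}\bigr|\ge P/2\,\Bigr]\le2\exp\Bigl(-\frac{c_R}{K}\Bigl(\frac P{2^{107}}\Bigr)^2\Bigr). \tag{4}$$

*Proof.* Put $x_h=a'_{ih}/\delta$ and $y_h=b'_{hj}/\delta$, both in $(-R,R)$. Let $\varepsilon_h=\tilde a_{ih}/\delta-x_h$ and $\eta_h=\tilde b_{hj}/\delta-y_h$. These $2K$ errors are independent. Each is uniform on $\delta$ points spaced $1/\delta$ apart and centered at zero. For $t\ne0$, therefore,
$$\mathbb Ee^{t\varepsilon_h}=\frac{\sinh(t/2)}{\delta\sinh(t/(2\delta))}\le\frac{\sinh(t/2)}{t/2}\le e^{t^2/24},$$
and the same holds for $\eta_h$.

The error of the estimate is $\delta^2Z$, where
$$Z=\sum_h\bigl(\varepsilon_hy_h+(x_h+\varepsilon_h)\eta_h\bigr).$$
Average first over the $\eta_h$ and then over the $\varepsilon_h$. This gives $\mathbb Ee^{tZ}\le e^{t^2K\gamma/24}$, with $\gamma=R^2+(R+\frac12)^2$. Hence $\Pr[|Z|\ge D]\le2e^{-6D^2/(K\gamma)}$. Take $D=P/(2\delta^2)=PR^2/2^{107}$, and note that $6R^4/\gamma\ge c_R$. ∎

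### E. Certifying the Largest Modulus

We now allow every table and every entrywise randomization.

In a **randomized one-GEMM channel** modulo $m$, a seed drawn independently of the input selects a table $\mathbb Z/m\to S$ for each position of each operand. We require only that two tables $\alpha,\beta$ that meet in a product satisfy
$$\lambda\,\alpha(x)\beta(y)\equiv xy+f(x)+g(y)\pmod m\qquad\text{for all }x,y, \tag{5}$$
for some integer $\lambda$ and some functions $f,g$. This covers offsets, scalings by units and any choice of representatives.

**Theorem 1.** *Consider a randomized one-GEMM channel over E4M3 with $m\ge80$, and any of its accumulators with at least $2^{11}$ terms. On some input, that accumulator overflows with probability greater than $2^{-50}$.*

The proof uses the following lemma.

**Lemma 3.** *For $m\in\{83,89,91\}$, two classes modulo $m$ contain no member of $S$ of magnitude below 1792. For every other $m\ge80$, some class contains no member of $S$ of magnitude at most 4096.*

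*Proof.* An even $m>32$ has more odd classes than $S$ has odd members. If $m$ is odd and has a divisor $d$ with $17\le d<m$, then the class of $d$ consists of nonzero multiples of $d$, and none of them lies in $S$. Only 161 members of $S$ have magnitude at most 4096, which settles $m>161$.

The remaining moduli are 91, 121, 143 and the primes from 83 to 157. For each, the following table lists $|r|_m,|2r|_m,|4r|_m,\dots$ for one integer $r$. Every listed value exceeds 16.

| $m$ | Sequence | $m$ | Sequence |
|---|---|---|---|
| 83 | 28, 27, 29, 25, 33, 17, 34 | 121 | 20, 40, 41, 39, 43, 35, 51, 19, 38 |
| 89 | 30, 29, 31, 27, 35, 19, 38 | 127 | 21, 42, 43, 41, 45, 37, 53, 21, 42 |
| 91 | 32, 27, 37, 17, 34, 23, 45 | 131 | 26, 52, 27, 54, 23, 46, 39, 53, 25 |
| 97 | 20, 40, 17, 34, 29, 39, 19, 38, 21 | 137 | 20, 40, 57, 23, 46, 45, 47, 43, 51 |
| 101 | 20, 40, 21, 42, 17, 34, 33, 35, 31 | 139 | 20, 40, 59, 21, 42, 55, 29, 58, 23 |
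| 103 | 18, 36, 31, 41, 21, 42, 19, 38, 27 | 143 | 30, 60, 23, 46, 51, 41, 61, 21, 42 |
| 107 | 22, 44, 19, 38, 31, 45, 17, 34, 39 | 149 | 24, 48, 53, 43, 63, 23, 46, 57, 35 |
| 109 | 32, 45, 19, 38, 33, 43, 23, 46, 17 | 151 | 22, 44, 63, 25, 50, 51, 49, 53, 45 |
| 113 | 20, 40, 33, 47, 19, 38, 37, 39, 35 | 157 | 24, 48, 61, 35, 70, 17, 34, 68, 21 |

Suppose a sequence runs up to $|2^Jr|_m$. A congruence $2^Jr\equiv2^jo$ with $j\le J$ and $|o|\le16$ would give $|2^{J-j}r|_m\le16$, so there is none. For $m\ge97$ we have $J=8$, which proves the claim.

For 83, 89 and 91 we have $J=6$. The only other members of $S$ of magnitude below 1792 are $2^7o$ with $|o|\le13$. Such a member in the class of $2^6r$ would need $o\equiv r/2\in\{14,15,16\}$, which is impossible. The classes of $\pm2^6r$ are the two required. ∎

*Proof of Theorem 1.* Fix the seed, and let the input residues be independent and uniform. We bound the overflow probability over this input. Averaging over the seed then yields one fixed input with the same bound.

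Taking differences in (5) gives
$$\lambda\bigl(\alpha(x)-\alpha(x')\bigr)\bigl(\beta(1)-\beta(0)\bigr)\equiv x-x'\pmod m.$$
So $\alpha$ takes exactly one value in each class modulo $m$, and likewise $\beta$. In particular $m\le253$.

If $m\notin\{83,89,91\}$, Lemma 3 shows that both tables take a value of magnitude above 4096. A single product then exceeds $\Lambda$ in magnitude with probability at least $m^{-2}>2^{-16}$.

Now let $m\in\{83,89,91\}$, and consider one term $X=\alpha(x)\beta(y)$. Let $\rho_\alpha$ be the second largest magnitude among the values of $\alpha$, counted with multiplicity, and define $\rho_\beta$ likewise. By Lemma 3, both are at least 1792. At most 32 members of $S$ have magnitude in $(\rho_\alpha/4,\rho_\alpha]$, and at most one value of $\alpha$ has a larger magnitude. Thus $|\alpha(x)|\le\rho_\alpha/4$ with probability at least $(m-33)/m>0.6$. The same holds for $\beta$.

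Let $X'$ be an independent copy of $X$, and put $Y=X-X'$. With probability at least
$$2\cdot\frac4{m^2}\cdot0.6^2>\frac1{3000},$$
one of $|X|,|X'|$ is at least $\rho_\alpha\rho_\beta$ and the other is at most $\rho_\alpha\rho_\beta/16$. In that case $|Y|\ge\frac{15}{16}\cdot1792^2>3\cdot10^6$. Since $Y$ is symmetric, its law is a mixture of three components:

- a law on $[3\cdot10^6,\infty)$, with weight $1/6000$;
- the mirror image of that law, with weight $1/6000$;
- a symmetric law, with the remaining weight.

Apply this to every term of the accumulator. Suppose that exactly twelve of the first 2048 variables $Y_h$ come from the first component and the other 2036 from the third. The twelve sum to at least $3.6\cdot10^7>2\Lambda$. All the remaining terms have a symmetric sum, which is nonnegative with probability at least $\frac12$. Using $2037/6000>\frac13$ and $(1-1/3000)^{2036}>\frac12$,
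$$\Pr\Bigl[\sum_hY_h>2\Lambda\Bigr]\ge\frac12\binom{2048}{12}6000^{-12}\Bigl(1-\frac1{3000}\Bigr)^{2036}>\frac1{4\cdot3^{12}\cdot12!}>2^{-50}.$$
By symmetry, $\Pr[|\sum_hY_h|>2\Lambda]>2^{-49}$. This event requires $|\sum_hX_h|>\Lambda$ or $|\sum_hX'_h|>\Lambda$, and those two events are equally likely. ∎

**Corollary 1.** *Consider randomized one-GEMM channels over E4M3 in which each accumulator of $2^{11}$ terms overflows with probability at most $2^{-53}$ on every input. The largest product of pairwise coprime moduli of such channels is*
$$\operatorname{lcm}(1,\dots,79)/2\approx2^{113.64}.$$

*Proof.* By Theorem 1, every modulus is at most 79. None is 64, because $S$ has only 16 odd members. So the product divides $\operatorname{lcm}(1,\dots,79)/2$.

The moduli 32, 27, 25, 49 and the primes from 11 to 79 attain this value. By Proposition 1 and Table III, each of their accumulators overflows with probability at most $2^{12}e^{-47.39}<2^{-53}$. ∎

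For comparison, the moduli up to 49 reach only $\operatorname{lcm}(1,\dots,49)\approx2^{71.39}$.

## IV. Instantiation

### A. Randomized Schemes

Every scheme below starts from the eleven moduli
$$\mathcal M_0=\{19,23,27,29,31,32,37,41,43,47,49\},$$
whose product is about $2^{55.5011}$.

In Table IV, a modulus up to 79 takes the rank-one form of $\sigma_m$. The moduli $47^2$, $61^2$ and $71^2$ take the square form. The primes 521, 523 and 541 take the Toom form, and $17\,875$ takes the shared form. The count $Q$ includes the GEMM of the estimate wherever $R$ is given.

**Table IV.** The schemes, with $\log_2P$ rounded down.

| $Q$ | $K\le$ | Moduli | $\log_2P$ | $R$ | Slabs |
|---|---|---|---|---|---|
| 22 | $2^{14}$ | $\mathcal M_0$, 17 875, 53, 59, 61, 67, 71, 73, 79 | 111.877 | 16 | $2^{11}$ at 67, 73, 79 |
| 23 | $2^{18}$ | those of the first row, and 17 | 115.96 | 8 | $n$ of Table III, with $2^{10}$ at 79 |
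| 24 | $2^{14}$ | those of the second row, with $47^2$ for 47 | 121.51 | none | $2^{11}$ at 67, 73, 79 |
| 25 | $2^{14}$ | $\mathcal M_0$, 17 875, 17, 53, 59, 61, $71^2$, 541 | 112.63 | 16 | none |
| 27 | $2^{16}$ | $\mathcal M_0$, 17 875, 53, 59, 61, 521, 523, 541 | 114.30 | 16 | none |
| 29 | $2^{18}$ | $\mathcal M_0$, 11, 13, 17, 25, 53, $61^2$, 521, 523, 541 | 116.11 | 8 | none |

**Theorem 2.** *Assume the accumulator model of Section II-A. Take any scheme of Table IV, with $K$ and the slabs as listed. For all integer operands with entries of magnitude below $2^{53}$, each output entry equals the corresponding entry of $A'B'$ except with probability less than $2^{-53}$.*

*Proof.* In each row the moduli are pairwise coprime. Their ranks, plus one where there is an estimate, sum to $Q$. Wherever there is an estimate, $KR^2\le\Lambda$, so its GEMM is exact. The scheme with $Q=24$ has $P>2^{121}\ge K\cdot2^{107}$ and needs no estimate.

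By (1), (2) and the CRT, an entry can be wrong only if one of its accumulators overflows or its estimate is off by at least $P/2$. There are three contributions.

*The modulus 79 in slabs of $2^{11}$.* This occurs only with $K\le2^{14}$. Proposition 1 bounds it by $2^{15}e^{-47.39}<0.78\cdot2^{-53}$.

*All other residue GEMMs.* There are at most 28. Each has a type in Table III and accumulators no longer than listed there, with $E\ge57.8$. Together they contribute at most $28\cdot2^{19}e^{-57.8}<0.02\cdot2^{-53}$.

*The estimate.* For $Q=22$, the exponent in (4) has magnitude at least $744\cdot2^{9.754-14}>39.2$. For $Q=23,25,27,29$ it is at least 170, 111, 281 and 209 respectively. The contribution is at most $2e^{-39.2}<0.18\cdot2^{-53}$.

The three bounds sum to less than $2^{-53}$. ∎

*Example 3.* At $M=N=K=2^{14}$, the 22-GEMM scheme returns the whole of $A'B'$ with probability above $1-2^{-25}$. After the final rounding, its result then agrees bit for bit with that of [1].

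### B. A Deterministic Scheme

With shorter slabs, the offsets can be chosen from the data.

**Theorem 3.** *Under the same accumulator model and for $K\le2^{14}$, the product $A'B'$ can be computed deterministically and exactly by 24 E4M3 GEMMs in slabs of 512 terms.*

*Proof.* Take the forms of the scheme with $Q=24$. Fix one form and one slab, of length $n\le512$, and let $A_0,B_0$ be the parts of the operands in that slab. By Table III, the values $v$ of the form's GEMMs sum to at most $25\,712$.

For a row $(a_1,\dots,a_n)$ of $A_0$, the average of $\sum_k\sum_h\alpha_k(a_h+z)^2$ over $z\in\{0,\dots,2m-1\}$ is therefore at most $25\,712\,n$. Choose for each row $i$ an offset $z_i$ that minimizes this sum. Choose an offset $w_j$ for each column of $B_0$ in the same way. Apply the form to $A_0+z\mathbf 1^{\top}$ and $B_0+\mathbf 1w^{\top}$.

By the Cauchy–Schwarz inequality, the magnitudes of the products in any accumulator sum to at most $512\cdot25\,712<2^{24}$. So no accumulator overflows. The offsets are removed by
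$$A_0B_0=(A_0+z\mathbf 1^{\top})(B_0+\mathbf 1w^{\top})-z(\mathbf 1^{\top}B_0)-(A_0\mathbf 1)w^{\top}-n\,zw^{\top}.$$
Summing over the slabs gives $A'B'$ modulo every modulus, and $P>2^{121}$. The moduli are fixed, so choosing the offsets takes a bounded number of operations per operand entry. ∎

## V. Related Work

### A. The Ozaki Schemes

Ozaki II is due to Ozaki, Uchino and Imamura [2]. Its FP8 version [3] splits every residue into two limbs, and Ozaki 2.5 [6] studies other modulus sets for it. Storing a class as any of its members in the format comes from the FP4 schemes [4], [5] and from [1]. We take the notions of alphabet, form and slab from [1].

The counts in [1] are least over its candidate forms under a worst-case accumulation condition. Our schemes replace that condition, so they contradict none of its claims. Shorter accumulators alone gain little under it: [1] reports 29 FP8 GEMMs at $K=2^{12}$.

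### B. Randomization and Accumulation

The worst-case condition is that of delayed modular reduction [7]. Identity (2) is a rank-one version of the random self-reduction of matrix multiplication [8]. The calculation in Proposition 1 is Bennett's [9], specialized to symmetric terms. The offsets of Theorem 3 are removed in the same way as the zero points of quantized inference [12].

We claim no novelty for the estimate. Subtractive dither is classical [10] and has been used for matrix products [11]. Ozaki II can already spend an auxiliary low-precision product on bounding its result [2].

What is new here is the use of offsets to open the exponent range to larger moduli, the shared form, the resulting schemes, and the converse in Theorem 1.

## VI. Limitations

### A. The Counts Are Not Timings

We have not implemented the schemes. Offsets add work outside the GEMMs, and slabs add accumulators. At $K=2^{14}$ the 22-GEMM scheme has 43 accumulators per output entry, against at most 30 in [1]. The 25-GEMM scheme has 25.

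### B. Exactness Depends on the Accumulator Model

Our products range in magnitude up to $832^2$, against $32^2$ in the FP8 scheme of [1]. The assumption $\Lambda=2^{24}$ would have to be tested on hardware over this wider range. The initial truncation to 53-bit integers is unchanged.

### C. Randomized Schemes Can Fail

The probability in Theorem 2 is per entry, and the random choices must be independent of the operands. Freivalds' test [13] gives further protection at the cost of three exact matrix–vector products. With a vector of random 128-bit integers, it accepts a wrong product with probability at most $2^{-128}$.

### D. The Lower Bound Concerns the Moduli

We do not prove that 22 is the least possible count. Theorem 1 bounds one-GEMM moduli, and it does not exclude better shared forms or decoders that tolerate overflow. Offsets also add no moduli for FP4 or INT8 at $K=2^{14}$, where the whole alphabet is already usable.

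## VII. Conclusion

The equal GEMM counts of FP8 and FP6 in [1] rest on a worst-case treatment of the accumulator. With random offsets and slabs of $2^{11}$ terms, E4M3 computes modulo every prime up to 79 in one GEMM. No entrywise randomization reaches a larger modulus at an overflow probability of $2^{-53}$. With a shared form and an estimate of the product, the count at $K=2^{14}$ falls from 30 to 22, or to 25 without slabs. Each entry is then exact except with probability below $2^{-53}$.

## References

[1] P. Mazumder, A. Calotoiu and T. Hoefler, "FP64 is all you want, INT8 is all you need, FP4/6/8 is all you have," arXiv:2609.37693, 2026.

[2] K. Ozaki, Y. Uchino and T. Imamura, "Ozaki Scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique," arXiv:2504.08009, 2025.

[3] Y. Uchino, K. Ozaki and T. Imamura, "Double-precision matrix multiplication emulation via Ozaki-II scheme with FP8 quantization," arXiv:2603.10634, 2026.

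[4] S. Hayashi, D. Mukunoki, T. Hoshino and T. Katagiri, "DGEMM with Ozaki Scheme I/II on FP4 Tensor Cores: A base-13 E2M1 limb representation," arXiv:2608.06812, 2026.

[5] S. Hayashi, D. Mukunoki, T. Hoshino and T. Katagiri, "AWE: Adaptive weight encoding for exact integer matrix products with fewer GEMMs on FP4 Tensor Cores," arXiv:2609.24519, 2026.

[6] S. Matsuoka, "Ozaki 2.5: Engineering the deconstruction path of FP64-emulated dense matrix multiplication on FP8 Tensor Cores," arXiv:2609.09095, 2026.

[7] J.-G. Dumas, P. Giorgi and C. Pernet, "Dense linear algebra over word-size prime fields: The FFLAS and FFPACK packages," *ACM Trans. Math. Softw.*, vol. 35, no. 3, 2008.

[8] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, no. 3, 1993.

[9] G. Bennett, "Probability inequalities for the sum of independent random variables," *J. Amer. Statist. Assoc.*, vol. 57, 1962.

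[10] L. G. Roberts, "Picture coding using pseudo-random noise," *IRE Trans. Inf. Theory*, vol. 8, no. 2, 1962.

[11] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[12] B. Jacob et al., "Quantization and training of neural networks for efficient integer-arithmetic-only inference," in *Proc. CVPR*, 2018.

[13] R. Freivalds, "Fast probabilistic algorithms," in *Proc. MFCS*, 1979.
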